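# A Staircase of Scale Exponents for Detecting Faint Components with Poisson Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In applications such as explosives detection, a trace component must be found from Poisson counts dominated by a few bright components. The $\ell_2$ error in this model grows as the square root of the total intensity $s$. We ask whether the smallest detectable amplitude must do the same. Optimizing over all sensing matrices with entries in $[0,1]$, we find a staircase of exponents of $s$:
$$0,\quad \tfrac13,\quad \tfrac37,\quad \tfrac7{15},\quad\dots,\quad \tfrac12 .$$
With $k$ interfering components among $p$, we determine the number of sensors needed for every exponent below $1/2$, up to an additive $2k+1$. This number ranges from the length of a superimposed code to Dushnik's order dimension. The intermediate exponents require gray levels, and binary masks lose a power of $s$. We also show that in high dimensions the square-root law persists until the number of sensors is $k^2\log p$, up to a logarithmic factor, and then disappears. On each side of this transition, outside a polylogarithmic window, our bounds at large scale match up to absolute constants.

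## I. Introduction

This paper concerns the detection of weak components of a sparse nonnegative signal from counts. We use the model of Rohban, Motamedvaziri and Saligrama [1]. There are $n$ sensors with independent outputs
$$y_i\sim \mathrm{Poisson}(\lambda_0+a_i^\top w),\qquad i=1,\dots,n .$$
The base rate $\lambda_0$ is known, the matrix $A$ with rows $a_i^\top$ is nonnegative and bounded, and $w\in\mathbb R_+^p$ is sparse with scale $\|w\|_1\le s$.

**Dependence on Scale:** The authors of [1] report an $\ell_2$ error of order $\sqrt{sk/n}$ for $k$-sparse signals, and conclude that a penalty for scale is unavoidable. For the $\ell_2$ error, a single bright component already forces such a penalty, since its own intensity cannot be measured more accurately than $\sqrt{s/n}$. This leaves open what happens to the other components. *Must a bright component hide a faint one, however the sensors are chosen?*

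With a dense matrix, every sensor receives shot noise from the bright components, so a faint one needs amplitude of order $\sqrt s$. With one sensor per coordinate, the scale is irrelevant. One might expect these to be the only two behaviors. We show that there are infinitely many, with exponents
$$\gamma_L=\frac{2^{L-1}-1}{2^L-1},\qquad L=1,2,\dots,\qquad \gamma_\infty=\tfrac12 .$$
The exponent $\gamma_L$ is attained by a matrix whose main block has $L$ nonzero gray levels. Moreover, if $n$ sensors attain any exponent below $\gamma_{L+1}$, then $n+2k+1$ sensors attain $\gamma_L$.

**Dependence on Sparsity:** A second theme of [1] is the gap between $k^2\log p$ and $k\log p$ sensors. For the $\ell_2$ error, its authors remove the gap by modifying the matrix and the constraint. We show that the quadratic count does have an intrinsic role: up to a logarithmic factor, it is the cost of making detection independent of scale.

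Section II defines the detection limit and Section III states the results. Section IV tabulates some exact exponents. The proofs are in Section VI.

### A. Related Work

Bounds for sparse Poisson recovery under flux constraints appear in [2]–[5]. They concern global losses such as the $\ell_1$ or $\ell_2$ error. Hunt et al. [6] also treat support recovery and sparse Bernoulli matrices, but their noise level for each coordinate is at least of order $\sqrt{s\log p/n}$. To our knowledge, the best dependence of the detection limit on $s$ over all matrices has not been studied.

The first step of our staircase is governed by superimposed codes, also called disjunct matrices [7]–[9]. These have been used for photon detector readout [10]. The closest analogue of that step is in one-bit compressed sensing, where uniform support recovery at unbounded dynamic range is also tied to such codes [11].

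The last step is governed by the suitable families of orders introduced by Dushnik [12] and studied by Spencer [13] and Kierstead [14]. The intermediate steps use their analogue for chains of bounded length, a variant of order dimension studied in [15]. We know of no earlier link between these objects and Poisson sensing. The recursion behind $\gamma_L$ also arises in batched bandits [16].

Several of our tools are borrowed. Lemma 3 is a selector property in the sense of [17]. The decoder built on it uses the COMP and DD rules of group testing [18], followed by regression as in [19]. Lemma 5 adapts the own-subset counting of [9] to real matrices. For a single hidden column, bounds of this kind are due to Kierstead [14].

### B. Applications

**1. Trace detection:** A sample contains a few abundant substances and possibly a trace of another. Our quantity is the limit of detection of the best $n$-channel instrument with additive responses.

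**2. eMarketing:** In the traffic model of [1], a few referrers generate most visits. Our quantity is the smallest referral rate that can be distinguished from zero under the best placement of links.

## II. Definitions and Problem Setup

**Problem Definition:** Let $1\le k<p$, $A\in[0,1]^{n\times p}$, $\lambda_0\ge0$ and $\lambda_i(w)=\lambda_0+a_i^\top w$. Put
$$\mathcal G_k=\{w\in\mathbb R_+^p:\ \|w\|_0\le k,\ \|w\|_1\le s\}.$$
Each coordinate is to be tested in the presence of at most $k$ others. The signal therefore lies in $\mathcal G_k$ if the tested coordinate is absent, and in $\mathcal G_{k+1}$ if it is present.

**Definition 1 (Detection limit).** A matrix $A$ and a decoder $\widehat S(y)\subseteq[p]$ *detect at level* $\beta>0$ if

1. $\Pr_w(\widehat S\subseteq \operatorname{supp}w)\ge0.9$ for all $w\in\mathcal G_k$;
2. $\Pr_w(\widehat S\supseteq\{j:w_j\ge\beta\})\ge0.9$ for all $w\in\mathcal G_{k+1}$.

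The detection limit $\beta^\star$ is the infimum of such $\beta$ over all matrices and decoders. Both may depend on $n,p,k,s,\lambda_0$.

**Definition 2 (Suitable arrays).** An array $M$ with $p$ columns is *suitable* if, for every $k$-set $S$ and every $j\notin S$, some row $i$ satisfies
$$M_{ij}>\max_{l\in S}M_{il}.$$
Let $N_L=N_L(k,p)$ be the least number of rows of a suitable array with entries in $\{0,\dots,L\}$. Let $N_\infty$ be the least number with real entries.

We have $p\ge N_1\ge N_2\ge\dots\ge N_{p-1}=N_\infty$. The number $N_1$ is the minimum length of a $k$-disjunct matrix, and $N_\infty$ is Dushnik's number. For fixed $k\ge2$, these have orders $\log p$ and $\log\log p$ respectively [8], [13].

Throughout, $c$ and $C$ denote positive absolute constants.

## III. Main Results

### A. Upper Bound on the Detection Limit

**Theorem 1.** *Let $1\le L<\infty$. Suppose that $n\ge N_L+2k+1$, or that $L=1$ and $n\ge N_1$. Then for all $s\ge s_0(n,p,k,L,\lambda_0)$,*
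$$\beta^\star\le C(\lambda_0+\log 2n)\,s^{\gamma_L}.$$
*If $n\ge 2k+1$, then $\beta^\star=O(\sqrt s)$ as $s\to\infty$ with the other parameters fixed.*

**Brief Proof Outline:** Suppose a sensor has gain $a$ on the target and gain at most $a'$ on the interferents. Its signal is $\beta a$ and its shot noise from the interferents is at most $\sqrt{sa'}$. Thus we need $a'\lesssim(\beta^2/s)a^2$. We assign gains to the symbols of a suitable array by iterating this quadratic map. The smallest nonzero gain must still collect a photon, and this fixes the exponent.

### B. Minimax Lower Bound

**Theorem 2.** *Let $1\le L\le\infty$ and $ns\ge4k$. If $n<N_L$, then*
$$\beta^\star\ge\frac1n\Big(\frac{ns}{k}\Big)^{\gamma_{L+1}} .$$

The two theorems immediately give the staircase.

**Corollary 1.** *Fix $n,p,k,\lambda_0$ and let $s\to\infty$.*

1. *$\beta^\star$ is bounded if and only if $n\ge N_1$. Otherwise $\beta^\star=\Omega(s^{1/3})$.*
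2. *If $L\ge2$ and $N_L+2k+1\le n<N_{L-1}$, then $\beta^\star=\Theta(s^{\gamma_L})$.*
3. *If $2k+1\le n<N_\infty$, then $\beta^\star=\Theta(\sqrt s)$.*

*For every $\gamma\in[\gamma_L,\gamma_{L+1})$, the least $n$ with $\beta^\star=O(s^\gamma)$ lies between $N_L$ and $N_L+2k+1$.*

The intermediate steps do occur.

**Proposition 1.** *For $k=1$ and each $L\ge2$, the range in Corollary 1(2) is nonempty for all large $p$. For every fixed $k$, the number of $L$ with a nonempty range tends to infinity with $p$.*

**Gray Levels Are Necessary:** Suppose $n<N_{L-1}$ and $ns\geq 4k$. By Lemma 1, a matrix that detects below $\sqrt{s/(nk)}$ is itself suitable. It must therefore have at least $L$ distinct nonzero entries. In particular, binary masks obey the square-root law throughout the range where the optimum is $s^{1/3}$.

**Brief Proof Outline:** A two-point test shows that the quadratic relation between gains is also necessary. Rounding the entries of any successful matrix to a doubly exponential grid then produces a suitable array.

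### C. Sparsity Scaling

We now track all parameters, with absolute constants. Put
$$\xi=\frac{k^2\log p}{n}.$$

**Theorem 3.** *Let $n\ge Ck\log p$.*

*(a) For all $s$,*
$$\beta^\star\le C\sqrt{\frac{s\log(2+\xi)}n}+Ck(\lambda_0+\log n).$$

*(b) If also $p\ge8n$, $\xi\ge C\log n$ and $s\ge1$, then*
$$\beta^\star\ge c\sqrt{\frac sn\log\frac{\xi}{\log n}} .$$

**Theorem 4.** *Put*
$$\beta_0=\frac{k\log p}{n}+\sqrt{\frac{k\lambda_0\log p}{n}} .$$

*(a) If $n\ge Ck^2\log p$, then one matrix and decoder detect at level $C\beta_0$ for every $s$.*

*(b) If $p\ge\max(k^2,64)$ and $s\ge k\lambda_0+\xi$, then $\beta^\star\ge c\beta_0$.*

**Matching Bounds:** Under these hypotheses, and for $s\ge nk^2(\lambda_0+\log n)^2$,
$$\beta^\star\asymp\begin{cases}\sqrt{\dfrac sn\log\dfrac{k^2\log p}{n}},& Ck\log p\le n\le \dfrac{k^2\log p}{C\log^2n},\\[3mm] \dfrac{k\log p}{n}+\sqrt{\dfrac{k\lambda_0\log p}{n}},& n\ge Ck^2\log p.\end{cases}$$
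By Theorem 3(b), the square-root law itself persists up to $n$ of order $k^2\log p/\log n$. Even in this range, the optimal matrix replaces the customary factor $\log p$ by at most $\log\xi\le\log k$.

**Support Recovery:** The upper bounds give exact support recovery for signals in $\mathcal G_k$ whose nonzero entries are at least $\beta$. The lower bounds use only entries equal to $\beta$ or $s/(2k)$. They therefore apply to exact support recovery whenever they are below $s/(2k)$, with $k-1$ in place of $k$ in Theorem 2.

**Brief Proof Outline:** For Theorem 3(b), we find $k-1$ columns that dominate about $\xi/\log n$ other columns in every row. For Theorem 3(a), a sparse block decides all but $O(\xi)$ coordinates, and a dense block decides the rest. For Theorem 4(a), we locate the bright components and discard the sensors they reach.

## IV. Numerical Results

For $k=1$, an array is suitable exactly when its columns are distinct and form an antichain in $\{0,\dots,L\}^n$. The largest antichain is a middle layer [20]. Hence $N_L$ is the least $n$ for which the largest coefficient of $(1+z+\dots+z^L)^n$ is at least $p$. Corollary 1 then gives the following ranges.

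| $p$ | $N_1$ | $N_2$ | $N_3$ | $\beta^\star$ bounded | $\beta^\star=\Theta(s^{1/3})$ | $\beta^\star=\Theta(s^{3/7})$ |
|---|---|---|---|---|---|---|
| $10^3$ | 13 | 8 | 7 | $n\ge13$ | $11\le n\le12$ | none certified |
| $10^6$ | 23 | 15 | 12 | $n\ge23$ | $18\le n\le22$ | none certified |
| $10^9$ | 33 | 21 | 17 | $n\ge33$ | $24\le n\le32$ | $n=20$ |

These statements are asymptotic in $s$. The onset $s_0$ in our proof depends on the conditioning of a Vandermonde block and can be very large.

## V. Conclusions

Scale need not limit the detection of faint components under Poisson noise. Its effect is set by the number of sensors, through a discrete sequence of exponents. In high dimensions, removing it costs quadratically many sensors in the sparsity.

Three matters remain open. We have not determined the exact exponent in the windows $N_L\le n\le N_L+2k$ for $L\ge2$. The high-dimensional transition is located only up to a logarithmic factor, as in the classical bounds for superimposed codes. Finally, the decoder of Theorem 3 runs in polynomial time, but those of Theorems 1 and 4 search over supports.

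## VI. Appendix

### A. Definitions and Standard Facts

**(F1)** If $y\sim\mathrm{Poisson}(\lambda)$, then $\Pr(|\sqrt y-\sqrt\lambda|>r)\le2e^{-r^2}$. This follows from Chernoff's bound and $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$.

**(F2)** For independent Poisson counts and $v=\sum_ih_i^2\lambda_i$, with probability at least $1-2e^{-t}$,
$$\Big|\sum_ih_i(y_i-\lambda_i)\Big|\le\sqrt{2vt}+\|h\|_\infty t/3 .$$
See [6, Lemma 1].

**(F3)** For product Poisson laws, with the convention $0/0=0$,
$$\mathrm{KL}(P_{\lambda'}\|P_\lambda)\le\sum_i\frac{(\lambda_i'-\lambda_i)^2}{\lambda_i},\qquad \mathrm{TV}(P_{\lambda'},P_\lambda)^2\le1-e^{-\sum_i(\sqrt{\lambda_i'}-\sqrt{\lambda_i})^2}.$$

**(F4)** Suppose each of $H\ge8$ laws $P_1,\dots,P_H$ is identified with probability at least $0.8$. By Fano's inequality, for every law $Q$,
$$\frac1H\sum_m\mathrm{KL}(P_m\|Q)\ge0.8\log H-\log2\ge0.4\log H .$$

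A *$d$-block* is a binary matrix with $d$ groups of $32k$ rows, in which each column has exactly one 1 in each group. In a random $d$-block, these positions are uniform and independent. We write $R(T)$ for the set of rows met by the columns in $T$. A column $j\in U$ has a *private row in $U$* if $R(j)\not\subseteq R(U\setminus\{j\})$.

### B. Proof of Theorem 1

Assume $s\ge1$ and put $\rho=s^{-1/(2^L-1)}$, so that $\sqrt{s\rho}=s^{\gamma_L}$. Take a suitable array with $N_L$ rows. Keep its zeros, and replace each symbol $m\ge1$ by $\rho^{2^{L-m}-1}$. For every $j$ and every set $S\not\ni j$ with $|S|\le k$, some row $i$ then satisfies
$$a_{ij}\ge s^{-\gamma_L},\qquad a_{il}\le\rho\,a_{ij}^2\quad(l\in S).\tag{1}$$

Append the $2k+1$ rows $V_{mj}=(j/p)^m$, $0\le m\le2k$, and set any remaining rows to zero. Any $2k+1$ or fewer columns of $V$ are linearly independent. Hence there is $K=K(k,p)$ with $\|\Delta\|_1\le K\|V\Delta\|_\infty$ for all $(2k+1)$-sparse $\Delta$.

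Put $r^2=\log(40n)$. Call $w'$ *consistent* if $|\sqrt{y_i}-\sqrt{\lambda_i(w')}|\le r$ for all $i$. The decoder reports $j$ unless some consistent $w'\in\mathcal G_k$ has $w_j'=0$. By (F1), the true $w$ is consistent with probability at least $0.95$, and we work on this event. If $w\in\mathcal G_k$, no coordinate outside its support is reported.

Now let $w\in\mathcal G_{k+1}$ and suppose $j$ is not reported. Take a consistent $w'\in\mathcal G_k$ with $w'_j=0$, and put $\Delta=w-w'$. Consistency of both vectors gives
$$|a_i^\top\Delta|\le4r\sqrt{\lambda_i(w')}+4r^2\quad\text{for all }i.\tag{2}$$
On the rows of $V$, this yields $\|\Delta\|_1\le K'\sqrt s$, with $K'$ independent of $s$. Since $w_j\le\|\Delta\|_1$, these rows alone prove the last assertion of the theorem.

Next take the row $i$ given by (1) for $S=\operatorname{supp}w'$, and write $a=a_{ij}$. Since $\Delta\ge0$ outside $S$,
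$$a_i^\top\Delta\ge aw_j-\rho a^2\|\Delta\|_1,\qquad \lambda_i(w')\le\lambda_0+s\rho a^2 .$$
Substitute in (2) and divide by $a\in[s^{-\gamma_L},1]$:
$$w_j\le\rho K'\sqrt s+4r\sqrt{s\rho}+\frac{4r\sqrt{\lambda_0}+4r^2}{a}\le\big(K'\sqrt\rho+4r+4r\sqrt{\lambda_0}+4r^2\big)s^{\gamma_L}.$$
For large $s$ we have $K'\sqrt\rho\le1$, which gives the bound.

When $L=1$, the entries $a_{il}$ in (1) are zero. The term involving $\|\Delta\|_1$ is then absent, so $V$ is not needed. $\square$

### C. Proof of Theorem 2

Suppose $A$ detects at a level $\beta<n^{-1}(ns/k)^{\gamma_{L+1}}$. We show that $n\ge N_L$.

Since $ns\ge4k$, we have $\beta<\sqrt{s/(nk)}\le s/2$. In particular,
$$\theta:=\frac{nk\beta^2}{s}<1 .$$
By Lemma 1, $A$ is suitable. This settles the case $L=\infty$.

For finite $L$, put $t_m=\theta^{2^m-1}$. Then $t_0=1$ and $t_m=\theta t_{m-1}^2$. The assumption on $\beta$ gives
$$n\beta\,t_L=(n\beta)^{2^{L+1}-1}\Big(\frac k{ns}\Big)^{2^L-1}<1 .$$
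Define $M_{ij}=\#\{m\in\{1,\dots,L\}:a_{ij}>t_m\}$.

Given a $k$-set $S$ and $j\notin S$, take the row $i$ from Lemma 1. There $a_{ij}>1/(n\beta)>t_L$, so $t_m<a_{ij}\le t_{m-1}$ for some $1\le m\le L$. For $l\in S$ we get $a_{il}<\theta t_{m-1}^2=t_m$, and hence $M_{il}<M_{ij}$. Thus $M$ is suitable with entries in $\{0,\dots,L\}$, and $n\ge N_L$. $\square$

**Lemma 1.** *Suppose $A$ detects at level $\beta\le s/2$, and put $\theta=nk\beta^2/s$. For every $k$-set $S$ and $j\notin S$, some row satisfies*
$$a_{ij}>\frac1{n\beta},\qquad \max_{l\in S}a_{il}<\theta a_{ij}^2 .$$

*Proof.* Let $u=\frac s{2k}\mathbf 1_S$. The event $\{j\in\widehat S\}$ has probability at most $0.1$ under $u$ and at least $0.9$ under $u+\beta e_j$. By (F3),
$$\sum_i\Big(\sqrt{\lambda_i(u)+\beta a_{ij}}-\sqrt{\lambda_i(u)}\Big)^2\ge\log\frac1{0.36}>1 .$$
Some term exceeds $1/n$. For that row, $\beta a_{ij}>1/n$ and $4\lambda_i(u)<n\beta^2a_{ij}^2$. Finally, $\lambda_i(u)\ge sa_{il}/(2k)$ for each $l\in S$. $\square$

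### D. Proof of Proposition 1

The columns of a suitable array are distinct, so
$$N_L\ge\frac{\log p}{\log(L+1)}.\tag{3}$$
For $k=1$, distinct columns with equal sums form a suitable array. Some sum is shared by at least $(L+1)^n/(nL+1)$ vectors in $\{0,\dots,L\}^n$. Hence $N_L\sim\log p/\log(L+1)$, and $N_{L-1}-N_L\to\infty$.

Now fix $k\ge2$ and any $L_0\geq 1$. By (3) and Lemma 2, there is $L_1>L_0$ with $N_{L_0}-N_{L_1}\to\infty$ as $p\to\infty$. For all large $p$, some $L\in(L_0,L_1]$ therefore has $N_{L-1}-N_L>2k+1$. Repeating the argument from $L_1$ produces any prescribed number of steps. $\square$

**Lemma 2.** *For fixed $k\ge 2$, $\ \lim_{L\to\infty}\limsup_{p\to\infty}N_L/\log p=0$.*

*Proof.* Let $q>k$ and choose $m$ independent random maps $f:[p]\to[q]$. For a given $k$-set $S$ and $j\notin S$, the probability that every map has $f(j)\in f(S)$ is at most $(k/q)^m$. If $m>(k+1)\log p/\log(q/k)$, some choice therefore separates every pair $(j,S)$.

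Compose each map with a suitable array on $q$ columns, whose entries may be taken in $\{0,\dots,q-1\}$. Stacking the results gives $N_{q-1}(k,p)\le mN_\infty(k,q)$. The claim follows from $N_\infty(k,q)=O_k(\log\log q)$ [13]. $\square$

### E. Proof of Theorem 3(a)

*The matrix.* Put $d=\lfloor n/(64k)\rfloor$ and $\ell=\lceil10k\log_2p/d\rceil$. The hypothesis gives $\ell\le k$ and $\ell\le1+C\xi$. Use the $d$-block of Lemma 3, which has at most $n/2$ rows.

Put $m=\lfloor n/4\rfloor$. Since $m\ge Ck\log p$, there is $E\in\{\pm1\}^{m\times p}$ with $\|Ev\|_2^2\ge\frac m2\|v\|_2^2$ for all $2k$-sparse $v$ [21]. Append the $2m$ rows with entries $(1\pm E_{ij})/2$. The differences of paired counts form a vector $z$ with mean $Ew$. Its coordinates are independent, with variance at most $2\lambda_0+s$.

*Screening.* Let $w\in\mathcal G_{k+1}$ have support $S$, and put $r^2=\log(40n)$. With probability at least $0.95$, every row of the $d$-block satisfies $|\sqrt{y_i}-\sqrt{\lambda_i(w)}|\le r$. Condition on counts in this block for which this holds, and put
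$$\widehat T=\{j:\ \sqrt{y_i}>\sqrt{\lambda_0}+r\text{ for all }i\in R(j)\}.$$
Every $j\in\widehat T$ has $R(j)\subseteq R(S)$. If $\ell$ such columns lay outside $S$, adjoining them to $S$ would contradict Lemma 3. Hence $|\widehat T|\le2k$.

Every $j\notin\widehat T$ has $w_j\le\tau:=4r\sqrt{\lambda_0}+4r^2$. Thus $\|w_{\widehat T^c}\|_1\le2k\tau$. These coordinates are not reported.

*Columns with a private row.* Suppose $j\in\widehat T$ has a private row $i$ in $\widehat T$. Then
$$\lambda_0+w_j\le\lambda_i(w)\le\lambda_0+w_j+2k\tau .$$
Report $j$ if $\sqrt{y_i}>\sqrt{\lambda_0+2k\tau}+r$. This decision is correct when $w_j=0$ and when $w_j\ge Ck(\lambda_0+\log n)$.

*The remaining columns.* By Lemma 3, fewer than $\ell$ columns of $\widehat T$ remain. Regress $z$ on $E_{\widehat T}$ by least squares. Each coefficient has the form $\widehat w_j=h^\top z$ with $\|h\|_2^2\le2/m$. Its bias is at most
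$$\|h\|_2\sqrt m\,\|w_{\widehat T^c}\|_1\le 3k\tau .$$
The dense block is independent of the $d$-block. Apply (F2) with $t=\log(40\ell)$. With conditional probability at least $0.95$, all remaining columns satisfy
$$|\widehat w_j-w_j|\le \varepsilon:=C\sqrt{\frac{s\log(2+\xi)}n}+Ck(\lambda_0+\log n).$$
Report those with $\widehat w_j>\varepsilon$. This decision is correct when $w_j=0$ and when $w_j>2\varepsilon$. $\square$

**Lemma 3.** *If $\ell d\ge10k\log_2p$, there is a $d$-block such that, in every set $U$ of at most $2k+1$ columns, fewer than $\ell$ columns lack a private row in $U$.*

*Proof.* Take a random $d$-block and fix $J\subseteq U$ with $|J|=\ell$. Expose the columns of $U\setminus J$, and then the $\ell d$ choices made by $J$, one at a time. Call a choice a *collision* if its row is already occupied. This has conditional probability at most $2k/(32k)=1/16$.

Suppose no column of $J$ has a private row. Each choice by $J$ that is not a collision is then followed by a collision in the same row, and distinct such choices lie in distinct rows. So at least half of the $\ell d$ choices are collisions. This has probability at most $2^{\ell d}16^{-\ell d/2}\le p^{-10k}$. There are at most $(2p+1)^{2k+1}\le p^{9k}$ pairs $(U,J)$, so a union bound completes the proof. $\square$

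### F. Proof of Theorem 3(b)

Suppose $A$ detects at level $\beta$. If $\beta>s/2$, the claim follows from $s\ge1$ and $\xi\le k\le n$. So assume $\beta\le s/2$.

Take $T,J_0,\sigma_i$ from Lemma 4 and $S,J$ from Lemma 5. Put $u=\frac s{2k}\mathbf 1_S$. For $j\in J$, the vector $u+\beta e_j$ lies in $\mathcal G_k$. Under this vector, $\widehat S\cap J=\{j\}$ with probability at least $0.8$.

By Lemma 5, for all $i$ and all $j\in J$,
$$\lambda_i(u)\ge\frac s{2k}\max(a_{ij},\sigma_i)\ge\frac s{4k}(a_{ij}+\sigma_i).$$
Hence (F3) and Lemma 4 give
$$\mathrm{KL}(P_{u+\beta e_j}\|P_u)\le\frac{4k\beta^2}s\sum_i\frac{a_{ij}}{a_{ij}+\sigma_i}\le\frac{32n\beta^2}s .$$
By (F4), $32n\beta^2/s\ge0.4\log|J|\ge0.2\log(\xi/\log n)$. $\square$

**Lemma 4.** *For every $A\in[0,1]^{n\times p}$ there are disjoint sets $T,J_0$ with $|T|=\lfloor k/2\rfloor$ and $|J_0|\ge p/4$ such that, with $\sigma_i=\sum_{l\in T}a_{il}$, every $j\in J_0$ satisfies*
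$$\sum_i\frac{a_{ij}}{a_{ij}+\sigma_i}+\#\Big\{i:a_{ij}>\max_{l\in T}a_{il}\Big\}\le\frac{8n}k .$$

*Proof.* Choose $T$ uniformly, and then $j\notin T$ uniformly. Given $T\cup\{j\}$, the index $j$ is uniform in this set. Each row therefore contributes at most $1/(|T|+1)\le2/k$ to the expectation of each of the two terms.

Fix $T$ for which the average over $j$ is at most $4n/k$. By Markov's inequality, at least half of the $p-|T|\ge p/2$ remaining columns satisfy the bound. $\square$

**Lemma 5.** *Under the hypotheses of Theorem 3(b), there are disjoint sets $S\supseteq T$ and $J\subseteq J_0$ with $|S|\le k-1$ and $|J|\ge\max\{8,\sqrt{\xi/\log n}\}$ such that*
$$a_{ij}\le\max_{l\in S}a_{il}\quad\text{for all }i\text{ and all }j\in J .$$

*Proof.* The hypotheses give $4\le\xi\le k\le n$. Let $t\ge1$ be the largest integer with $n^t\le p/8$. Then
$$\frac{\log p}{8\log n}\le t\le\log_2p .$$

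Say that $l\ne j$ *covers* $j$ in row $i$ if $a_{il}\ge a_{ij}$. Call $j$ a *champion* of a nonempty row set $R$ if every other column covers it in fewer than $|R|/2$ rows of $R$. In each row, one of any two columns covers the other. So $R$ has at most one champion.

There are at most $n^t\le p/8$ nonempty sets of at most $t$ rows. Remove their champions from $J_0$. The remaining set $J_1$ has at least $p/8\ge k$ elements.

Fix $j\in J_1$. The set $T$ covers $j$ in all but at most $8n/k$ rows. While at least $t$ rows remain uncovered, choose $t$ of them and add a column that covers $j$ in at least half of these. Once fewer than $t$ remain, each added column can cover at least half of all remaining rows. This covers $j$ in every row, using a set $S_j$ of added columns with
$$|S_j|\le\frac{16n}{kt}+\log_2t+1\le D:=C_1\frac k\xi\log n ,$$
where $C_1$ is an absolute constant and $D\geq 1$.

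Form a graph on $J_1$ by joining each $j$ to the elements of $S_j\cap J_1$. Its average degree is at most $2D$. By Turán's theorem, it has an independent set $J$ of size
$$\Big\lfloor\frac k{4D}\Big\rfloor=\Big\lfloor\frac{\xi}{4C_1\log n}\Big\rfloor .$$
This is at least $\max\{8,\sqrt{\xi/\log n}\}$ when $\xi\ge C\log n$. The set $S=T\cup\bigcup_{j\in J}S_j$ is disjoint from $J$ and has at most $3k/4\le k-1$ elements. $\square$

### G. Proof of Theorem 4

**(a)** Put $d=\lfloor n/(32k)\rfloor$. In a random $d$-block, the number of rows shared by two columns is binomial with mean $d/(32k)$. By Chernoff's bound, it exceeds $d/(4k)$ with probability at most $e^{-d/(4k)}<p^{-2}$. Fix a block in which no overlap exceeds $d/(4k)$. Any $k+1$ columns then meet at most $d/2$ rows of any other column.

Split the counts by fair coin flips into independent samples $y',y''$, each with rates $\lambda_i(w)/2$. Put $G=\log p+\sqrt{d\lambda_0\log p}$.

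*Locating the bright components.* Let $\widehat T$ maximize
$$Z(T)=\sum_{i\in R(T)}(y_i'-\lambda_0/2)$$
over $|T|\le k+1$. Let $w\in\mathcal G_{k+1}$ have support $S$. The difference $Z(S)-Z(T)$ has mean
$$\mu_T=\frac12\sum_{i\notin R(T)}a_i^\top w\ge\frac d4\|w_{T^c}\|_1$$
and variance at most $\mu_T+2kd\lambda_0$.

Apply (F2) with $t=Ck\log p$ and take a union bound over $T$. With probability at least $0.95$,
$$0\ge Z(S)-Z(\widehat T)\ge\mu_{\widehat T}-\sqrt{2t(\mu_{\widehat T}+2kd\lambda_0)}-t/3 .$$
Thus $\mu_{\widehat T}\le CkG$, and $\|w_{\widehat T^c}\|_1\le CkG/d$. Condition on a value of $y'$ for which this holds.

*Testing.* For each $j$, put $R_j=R(j)\setminus R(\widehat T\setminus\{j\})$, so that $d/2\le|R_j|\le d$. The sum $Y_j=\sum_{i\in R_j}y_i''$ is Poisson with mean $b_j+\delta_j$, where $b_j=|R_j|\lambda_0/2$ and $\delta_j\ge dw_j/4$. If $w_j=0$, the overlap bound gives
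$$\delta_j\le\frac d{8k}\|w_{\widehat T^c}\|_1\le C_2G$$
for an absolute constant $C_2$.

Put $r^2=\log(40p)$, and report $j$ if $\sqrt{Y_j}>\sqrt{b_j+C_2G}+r$. By (F1), with probability at least $0.95$, no zero coordinate is reported and every unreported $j$ satisfies
$$\frac{dw_j}4\le C_2G+4r\sqrt{b_j+C_2G}+4r^2\le CG .$$
Since $G/d\le C\beta_0$, this proves (a). Neither the matrix nor the decoder uses $s$.

**(b)** Suppose $A$ detects at level $\beta$. The assumption on $s$ gives $s/k\ge\lambda_0+k\log p/n\ge\beta_0/2$. We may therefore assume $\beta\le s/(2k)$. We treat the two terms of $\beta_0$ separately.

Take $k$ disjoint groups of $g=\lfloor p/k\rfloor\ge\lfloor\sqrt p\rfloor\geq 8$ coordinates. Give amplitude $\beta$ to one uniformly chosen coordinate in each group. The decoder identifies each of these $g^k$ signals with probability at least $0.8$.

Here $a_i^\top w=\beta X_i$, where $X_i$ is a sum of independent variables in $[0,1]$. Thus $\operatorname{Var}X_i\le\mathbb EX_i$. Apply (F3) and (F4), with $Q$ the product Poisson law with rates $\lambda_0+\beta\mathbb EX_i$:
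$$0.4\,k\log g\le\sum_i\frac{\beta^2\operatorname{Var}X_i}{\lambda_0+\beta\mathbb EX_i}\le n\beta .$$
Hence $\beta\ge ck\log p/n$.

For the second term, assume $\lambda_0>0$. Take $T,J_0,\sigma_i$ from Lemma 4, and put $u=\frac s{2k}\mathbf 1_T$. The vectors $u+\beta e_j$, $j\in J_0$, lie in $\mathcal G_k$ and are each identified with probability at least $0.8$. Since $s\ge k\lambda_0$, we have $\lambda_i(u)\ge\lambda_0(a_{ij}+\sigma_i)/2$. By (F3), (F4) and Lemma 4,
$$0.4\log\frac p4\le\frac{16n\beta^2}{k\lambda_0}.$$
Hence $\beta\ge c\sqrt{k\lambda_0\log p/n}$. $\square$
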